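# Minimax deconvolution with an unbounded signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ermakov found the limiting minimax risk for deconvolution of a signal of length $2T$ in stationary Gaussian noise, assuming that the spectral signal-to-noise ratio is bounded. We remove this assumption. For observation on the whole line, his formula holds if some nonzero compactly supported signal has finite Fisher information; otherwise the risk is zero for every $T$. For observation with step $\Delta$ we let $T\to\infty$ and $\Delta\to0$ jointly. Suppose that the noise spectrum is log-convex in $\omega^2$ and that the kernel has exponential-polynomial tails, as for a rational transfer function. Then the formula holds with the noise power multiplied by $(1-\tau_\Delta/T)_+$, where $\tau_\Delta$ is Krein's logarithmic integral of the aliased spectrum. This rule fails for the spectra $\exp(-|\omega|^\gamma)$ with $\gamma>2$.

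## 1. Introduction

Suppose that a real signal $x=b*z$ is observed through a kernel $a$:

$$y(t)=(a*x)(t)+\varepsilon\xi(t).$$

Here $\varepsilon>0$ is fixed and $\xi$ is a centred stationary Gaussian process with correlation function $r$. We wish to estimate $u=h*x$, where $h$ may be a generalized function. It is known that

$$z\in Q_T=\{z:\ \operatorname{supp}z\subset(-T,T),\ \|z\|^2<2P_0T\}.$$

Put $g=a*b$ and $m=h*b$, so that $y=g*z+\varepsilon\xi$ and $u=m*z$. We write $Z(\omega)=\int e^{i\omega t}z(t)\,dt$, and similarly $G,M,R,K,\Phi$ for the transforms of $g,m,r,k,\varphi$.

The process $y$ is observed either on the whole line ($\Delta=0$) or at all points $t_j=j\Delta$, $j\in\mathbb Z$. The minimax risk is

$$\rho(T,\Delta)=\inf_{u^*}\sup_{z\in Q_T}\frac1{2T}\int_{-T}^TE_z(u^*(t)-u(t))^2\,dt. \tag{1.1}$$

Put $\sigma^2=\varepsilon^2R/|G|^2$ and, for $p\ge0$,

$$\Psi(p)=\inf_{\mu>0}\Big\{P_0\mu^2+\frac p{2\pi}\int\sigma^2(|M|-\mu)_+^2\,d\omega\Big\}. \tag{1.2}$$

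Continuing the work of Pinsker [1], Golubev [2] and himself [3], Ermakov [4] showed that $\rho(T,0)\to\Psi(1)$. He obtained the same value for sampled data when first $T\to\infty$ and then $\Delta\to0$. Both theorems require $|G|^2/R$ to be bounded, a condition that he called seemingly unnatural. It excludes zeros of $R$, and it excludes noise that is smoother than the kernel.

We find how far this condition can be relaxed. In continuous time there is a zero–one law. In discrete time there can be a phase transition, in which the limiting risk takes every value between $0$ and $\Psi(1)$. The reason is that observations outside the support of the signal predict the noise inside it, up to a distance $\tau_\Delta$ from each end. The main difficulty is the lower bound, which shows that no estimator gains more by using both ends together.

Exact prediction of very smooth processes goes back to Krein [5]; see also [6, 7]. Extrapolation of analytic functions from inexact samples is studied in [8]. Meister [9] showed that compact support improves the rates of density deconvolution. These works do not evaluate (1.1), and we know of no earlier evaluation of it for unbounded $|G|^2/R$.

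Our lower bounds use Gaussian priors, as in [1–4]. For sampled data the prior is built from a fast decreasing polynomial in the sense of Ivanov and Totik [10]. Sharp constants for such polynomials on an interval, and the special role of the exponent 2, are due to Totik [11] and to Kuijlaars and Van Assche [12]. We borrow the device of placing zeros by means of a conjugate function from this theory and from that of Beurling and Malliavin [13, 14]. The version needed here, with a profile depending on $\Delta$ and a lower bound near the peak, is proved below.

## 2. Main results

For $\Delta>0$ put

$$N=\frac\pi\Delta,\qquad R_\Delta(\omega)=\sum_{l\in\mathbb Z}R(\omega+2Nl),\qquad \tau_\Delta=\frac1{2\pi}\int_{-\infty}^\infty\frac{|\ln R_\Delta(\omega)|}{1+\omega^2}\,d\omega. \tag{2.1}$$

We use the following assumptions.

(i) $g\in L_1\cap L_2$ and $G$ has no zeros. The function $M$ is bounded, integrable and tends to zero at infinity. The function $r$ is continuous and integrable.

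(ii) $|G|^2$ has an even integrable majorant that decreases on $(0,\infty)$.

(iii) $R>0$ and $\ln R(\sqrt s)$ is convex on $s\ge0$.

(iv) There are a polynomial $P\ne0$ and a number $c$ such that $P(d/dt)g=0$ for $|t|>c$.

Assumptions (i) and (ii) are among those of [4]. By Hölder's inequality, (iii) holds for every nonzero integrable scale mixture $r(t)=\int e^{-st^2}d\nu(s)$. This includes the Gaussian, Cauchy and Matérn correlation functions. Assumption (iv) holds if $G$ is rational, if $g$ has compact support, and for convolutions of such kernels.

The function $\Psi$ is continuous and $\Psi(0)=0$. It is strictly increasing unless $MR=0$ almost everywhere.

**Theorem 1.** *Assume (i). If there is a nonzero compactly supported $\varphi\in L_2$ with*

$$\int|\Phi|^2|G|^2R^{-1}\,d\omega<\infty, \tag{2.2}$$

*then $\rho(T,0)\to\Psi(1)$ as $T\to\infty$. If there is no such $\varphi$, then $\rho(T,0)=0$ for every $T$.*

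**Theorem 2.** *Assume (i)–(iii). Let $T\to\infty$ and $\Delta\to0$, $\Delta>0$, in any manner, and put $p=(1-\tau_\Delta/T)_+$. Then*

$$\Psi(p)-o(1)\le\rho(T,\Delta)\le\Psi(1)+o(1).$$

*If (iv) also holds, then*

$$\rho(T,\Delta)=\Psi(p)+o(1). \tag{2.3}$$

**Theorem 3.** *Assume (i), (ii) and (iv), and let $R(\omega)=\exp(-|\omega|^\gamma)$ with $\gamma>2$. There is $\kappa=\kappa(\gamma)>1$ such that $\rho(T,\Delta)\to0$ whenever $T\to\infty$, $\Delta\to0$ and $T\le\kappa\tau_\Delta$. Hence (2.3) fails unless $M=0$ almost everywhere.*

*Remark.* Condition (2.2) implies

$$\int\frac{\ln^+(|G|^2/R)}{1+\omega^2}\,d\omega<\infty, \tag{2.4}$$

because $\ln|\Phi|$ is integrable against $(1+\omega^2)^{-1}$. The Beurling–Malliavin theorem [13, 14] states that if $w\ge0$ is Lipschitz and $\int w/(1+\omega^2)<\infty$, then $\Phi e^w\in L_2$ for some nonzero compactly supported $\varphi\in L_2$. So (2.2) and (2.4) are equivalent when $\ln(1+|G|^2/R)$ is Lipschitz.

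They are not equivalent in general. For $G=(1+\omega^2)^{-1}$ and $R=\exp(-|\omega|^{-1/2})(1+\omega^2)^{-1}$, condition (2.4) holds. The risk is nevertheless zero, since $\Phi$ cannot vanish to infinite order at the origin.

*Remark.* Assume (i)–(iv) and that $M$ is not almost everywhere zero. By (2.3), the risk tends to Ermakov's value if and only if $\tau_\Delta=o(T)$. If $\int|\ln R|/(1+\omega^2)=\infty$, then $\tau_\Delta\to\infty$ by Fatou's lemma. The two limits in [4] then do not commute: his order gives $\Psi(1)>0$ and the opposite order gives $0$.

In the examples we assume (i), (ii) and (iv). The values of $\tau_\Delta$ follow from (3.8) below and the identity $\sum_l(\omega+2Nl)^{-2}=(\Delta/2)^2\sin^{-2}(\omega\Delta/2)$.

*Example 1.* Let $r(t)=\exp(-t^2/2\ell^2)$. Since $\int_0^{\pi/2}x^2\sin^{-2}x\,dx=\pi\ln2$, we have $\tau_\Delta=\ell^2\Delta^{-1}\ln2+O(1)$. If $T\Delta\to\lambda\in(0,\infty)$, then

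$$\rho(T,\Delta)\to\Psi\big((1-\ell^2\lambda^{-1}\ln2)_+\big).$$

For nonzero $M$, consistent estimation is therefore possible exactly when $\lambda\le\ell^2\ln2$.

*Example 2.* Let $r(t)=(1+t^2/\ell^2)^{-1}$. Then $\tau_\Delta=(\ell/\pi)\ln(1/\Delta)+O(1)$, and the transition occurs at exponentially small steps.

*Example 3.* Let $R(\omega)=\exp(-|\omega|^\gamma)$ with $1<\gamma\le2$. Then

$$\tau_\Delta\sim\frac{\Delta^{1-\gamma}}{4\pi}\int_0^\pi\frac{x^\gamma\,dx}{\sin^2(x/2)}.$$

By theorem 3, Gaussian correlation is the last member of this family for which (2.3) holds.

## 3. Proof of theorems

The letter $C$ denotes constants that do not depend on $T$ or $\Delta$. The Fisher information in the direction $z$ is

$$I(z)=\frac1{2\pi\varepsilon^2}\int\frac{|GZ|^2}R\,d\omega\quad(\Delta=0),\qquad I(z)=\frac1{2\pi\varepsilon^2}\int_{-N}^N\frac{|\sum_l(GZ)(\omega+2Nl)|^2}{R_\Delta(\omega)}\,d\omega\quad(\Delta>0).$$

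If $z$ is real and the signal is $\eta z$ with $\eta$ standard normal, the posterior variance of $\eta$ is $(1+I(z))^{-1}$. For complex $z$ the same formulas give $I(z)=I(\operatorname{Re}z)+I(\operatorname{Im}z)$.

For $S>0$ put

$$\omega_j=\frac{\pi j}S,\qquad e_j(t)=(2S)^{-1/2}e^{-i\omega_jt}\mathbf 1_{\{|t|<S\}},\qquad J_S(\omega)=\frac{\sin^2S\omega}{\pi S\omega^2}.$$

A sequence indexed by $j$ is regarded as a step function of $\omega$ through $j=\lceil S\omega/\pi\rceil$. Convergence in measure refers to bounded intervals of $\omega$. For $w\in L_1$,

$$(J_S*w)(\omega_j)\to w(\omega)\quad\text{in measure as }S\to\infty. \tag{3.1}$$

Indeed, this is clear for continuous $w$ with compact support. The maps in question are contractions of $L_1$, because $(\pi/S)\sum_jJ_S(\omega_j-x)=1$.

Theorem 1 is derived from the following two lemmas.

**Lemma 1.** *Assume (i) and $R>0$ almost everywhere. Let $T\to\infty$, $S\le T$ and $S/T\to p>0$; the step $\Delta$ may depend on $T$. Suppose that complex functions $z_j$, $j\ge1$, supported in $(-T,T)$, satisfy*

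$$\|z_j-e_j\|\to0,\qquad (I(z_j)-\sigma^{-2}(\omega))_+\to0\qquad\text{in measure}.$$

*Then $\liminf\rho(T,\Delta)\ge\Psi(p)$.*

**Lemma 2.** *Assume (i) and $\Delta=0$. If $I(z)=\infty$ for every nonzero $z\in L_2(-T,T)$, then $\rho(T,0)=0$.*

*Proof of theorem 1.* The second assertion is lemma 2. For the first, take the filter of [4],

$$K=MG^{-1}(1-\mu/|M|)_+ . \tag{3.2}$$

It is bounded and has compact support. Also $|M-KG|\le\mu$ and $\varepsilon^2|K|^2R=\sigma^2(|M|-\mu)_+^2$. The estimators $k*y$ therefore give $\rho(T,0)\le\Psi(1)$.

Let $\varphi$ satisfy (2.2) and be supported in $(-c_1,c_1)$. The entire function $\Phi$ has isolated zeros, so $R>0$ almost everywhere. Put $S=T-c_1$ and $z_j=\varphi*e_j/\Phi(\omega_j)$, with $z_j=0$ if $\Phi(\omega_j)=0$. In the first case $z_j=e_j$ except within distance $c_1$ of $\pm S$. Hence

$$\|z_j-e_j\|\le CS^{-1/2}|\Phi(\omega_j)|^{-1},\qquad I(z_j)=\frac{(J_S*|\Phi|^2\sigma^{-2})(\omega_j)}{|\Phi(\omega_j)|^2}.$$

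By (3.1), lemma 1 applies with $p=1$. □

*Proof of lemma 1.* Let $V\ge0$ be continuous, even and compactly supported, with $(p/2\pi)\int V^2<P_0$. Choose $a_T\to0$ so that only $o(T)$ indices with $\omega_j\in\operatorname{supp}V$ have $\|z_j-e_j\|>a_T$. Put $V_j=0$ for these indices and $V_j=V(\omega_j)$ otherwise. Take the prior

$$z=\sqrt2\sum_{j\ge1}V_j(\eta_j\operatorname{Re}z_j+\eta_j'\operatorname{Im}z_j),$$

where $\eta_j,\eta_j'$ are independent standard normal variables.

Replacing $z_j$ by $e_j$ changes $z$ by a function whose expected squared norm is $o(T)$. By the law of large numbers, $\|z\|^2/2T\to(p/2\pi)\int V^2$ in probability. Thus $z\in Q_T$ with probability tending to one.

In (1.1) we may restrict attention to estimators with $\|u^*\|^2\le2P_0T\sup|M|^2$, since projection onto this ball does not increase the loss. Their normalized losses have bounded second moments under the prior. The event $z\notin Q_T$ therefore contributes $o(1)$, and $\rho(T,\Delta)$ is at least the Bayes risk minus $o(1)$.

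Put $b_j=\langle m*z_j,e_j\rangle$ and $\psi_j=e^{i\arg b_j}e_j$. The functions $\sqrt2\operatorname{Re}\psi_j$ and $\sqrt2\operatorname{Im}\psi_j$, $j\ge1$, are orthonormal in $L_2(-T,T)$. To bound the error in the coefficient of $u$ along the first of these, reveal all prior variables except $\eta_j$. For the second, reveal all except $\eta_j'$. The two errors sum to at least

$$\frac{V_j^2\alpha_j^2}{1+2V_j^2I(\operatorname{Re}z_j)}+\frac{V_j^2\alpha_j'^2}{1+2V_j^2I(\operatorname{Im}z_j)}\ge\frac{2V_j^2|b_j|^2}{1+V_j^2I(z_j)}.$$

Here $\alpha_j=2\langle m*\operatorname{Re}z_j,\operatorname{Re}\psi_j\rangle$, and $\alpha'_j$ is defined with imaginary parts. We used $\alpha_j+\alpha_j'=2|b_j|$ and the Cauchy–Schwarz inequality.

Since $b_j=(J_S*M)(\omega_j)+O(\|z_j-e_j\|)$, we have $b_j\to M(\omega)$ in measure. Bessel's inequality and Fatou's lemma give

$$\liminf\rho(T,\Delta)\ge\frac p{2\pi}\int\frac{V^2|M|^2}{1+V^2\sigma^{-2}}\,d\omega. \tag{3.3}$$

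If $\Psi(p)>0$, the infimum in (1.2) is attained at the root of $P_0\mu=(p/2\pi)\int\sigma^2(|M|-\mu)_+$. The function $V_0^2=\sigma^2(|M|/\mu-1)_+$ then satisfies $(p/2\pi)\int V_0^2=P_0$ and makes the right-hand side of (3.3) equal to $\Psi(p)$. It is bounded and has compact support. Approximate $(1-\delta)V_0$ boundedly and almost everywhere by continuous functions with a common compact support, and let $\delta\to0$. □

*Proof of lemma 2.* Put $\check g(t)=g(-t)$. In $L_2(-T,T)\oplus L_2(\mathbb R)$ consider the linear space of pairs

$$\big((\check g*k)|_{(-T,T)},\ K\sqrt R\big),\qquad k\in L_2.$$

If $(z,w)$ is orthogonal to this space, then $GZ=-2\pi w\sqrt R$ almost everywhere. Hence $I(z)<\infty$ and $z=0$. It follows that every pair $(\psi,0)$ lies in the closure of the space.

The statistic $\langle y,k\rangle$ has mean $\langle z,\check g*k\rangle$ and variance $(\varepsilon^2/2\pi)\int|K|^2R$. So each functional $\langle z,\psi\rangle$ can be estimated with arbitrarily small mean square error, uniformly on $Q_T$. The operator $z\mapsto(m*z)|_{(-T,T)}$ is Hilbert–Schmidt, hence a norm limit of operators of finite rank. The lemma follows. □

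We turn to sampled data. Comparison of the sum with an integral shows that (ii) implies

$$\sum_{l\ne0}|G(\omega+2Nl)|^2\le C\Delta,\qquad|\omega|\le3N/2. \tag{3.4}$$

Under (iii) the function $R$ decreases on $(0,\infty)$, because it is bounded. For any decreasing $R$, termwise comparison gives

$$\tfrac13R^*\le R_\Delta\le R^*\ \text{ on }[-N,N],\qquad R^*=R+R_\Delta(N), \tag{3.5}$$

and $R_\Delta(N)\to0$.

Assume (iii). Then $R^*(\sqrt s)$ is also log-convex. Define

$$q(\omega)=\tfrac12\ln\frac{R^*(0)}{R^*(\omega)}\quad(|\omega|\ge1),\qquad q(\omega)=q(1)\omega^2\quad(|\omega|\le1).$$

The function $q(\sqrt s)$ is concave, nondecreasing and zero at zero, and $q(1)\le C$. In particular,

$$q(\omega)\le C\omega^2,\qquad|q'(\omega)|\le C|\omega|,\qquad q(\omega)/\omega^2\ \text{ does not increase on }(0,\infty). \tag{3.6}$$

Put $q_\Delta(\omega)=q(\operatorname{dist}(\omega,2N\mathbb Z))$. By (3.5) and (3.6),

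$$C^{-1}e^{-2q_\Delta}\le R_\Delta\le Ce^{-2q_\Delta}, \tag{3.7}$$

$$\tau:=\frac1\pi\int\frac{q_\Delta(x)}{x^2}\,dx=\tau_\Delta+O(1). \tag{3.8}$$

Let $U(\omega+iv)$ be the Poisson integral of $q_\Delta$ in the upper half-plane, and let $\tilde U$ be its periodic conjugate. Put $\mathcal O=\exp(-U-i\tilde U)$. Both $\mathcal O(\zeta)$ and $1/\mathcal O(\zeta)$ are bounded analytic functions of $e^{i\Delta\zeta}$ in the unit disc.

For a bounded $K$ supported in $[-\Omega,\Omega]$, $\Omega<N$, put

$$\xi_K(t)=\Delta\sum_jk(t-t_j)\xi(t_j).$$

Distances between random variables are taken in mean square. Theorem 2 is derived from three further lemmas.

**Lemma 3.** *Assume (i) and (iii). Let $T\to\infty$, $\Delta\to0$ and $\tau\le T$. Fix $0<\delta<1/2$ and $\Omega\ge1$. For large $T$ there is a trigonometric polynomial $F(\omega)=\sum f_le^{i\omega t_l}$, with $|t_l|\le\tau+2\delta T$, such that for all real $\omega$*

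$$(1-\delta T^2\omega^2)_+\le F(\omega)\le1,\qquad F^2(\omega)\le CR_\Delta(\omega+\omega')\quad(|\omega'|\le\Omega). \tag{3.9}$$

*The constant may depend on $\delta$ and $\Omega$.*

**Lemma 4.** *Assume (i), (ii) and (iv), and let $R$ be positive and decreasing on $(0,\infty)$. Let $\mathcal H$ be the closed span of the $\xi(t_j)$ with $|t_j|>T+c$. For fixed $\mu>0$ and $K$ given by (3.2),*

$$\rho(T,\Delta)\le P_0\mu^2+\frac{\varepsilon^2}{2T}\int_{-T}^T\operatorname{dist}^2(\xi_K(t),\mathcal H)\,dt+o(1)$$

*as $T\to\infty$ and $\Delta\to0$. Without (iv), the same bound holds with $\mathcal H=\{0\}$.*

**Lemma 5.** *Assume (i) and (iii), and fix a bounded $K$ with compact support. The distance from $\xi_K(t)$ to the closed span of $\{\xi(t_j):t_j<s\}$ tends to zero as $\tau-(t-s)\to\infty$, uniformly in $t$, $s$ and small $\Delta$. The same holds with time reversed.*

*Proof of theorem 2.* By passing to subsequences and using (3.8), we may assume that $(1-\tau/T)_+$ converges. Denote its limit by $p$.

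For all $t$ we have

$$E\xi_K^2(t)=\frac1{2\pi}\int|K|^2R_\Delta\,d\omega\to\frac1{2\pi}\int|K|^2R\,d\omega.$$

Lemma 4 gives the upper bound $\Psi(1)$. Under (iv), lemma 5 shows that $\operatorname{dist}(\xi_K(t),\mathcal H)\to0$ uniformly for $|t|\ge T-\tau+\sqrt T$. The remaining points form a fraction $p+o(1)$ of $(-T,T)$. Minimizing over $\mu$ gives the upper bound $\Psi(p)$.

For the lower bound let $p>0$. Fix $\delta<p/2$ and $\Omega\ge1$, and take $F$ from lemma 3. Let $S$ be the largest multiple of $\Delta$ smaller than $T-\tau-2\delta T$. Put

$$z_j(t)=(2S)^{-1/2}e^{-i\omega_jt}\sum_lf_l\mathbf 1_{\{|t-t_l|<S\}}.$$

These functions are supported in $(-T,T)$, and by (3.9)

$$\|z_j-e_j\|^2=\int J_S(1-F)^2\,d\omega\le\frac{4\sqrt\delta\,T}{\pi S}.$$

Both $F(\omega)$ and $\sin S\omega$ have period $2N$. Therefore

$$\varepsilon^2I(z_j)=\int_{-N}^NJ_S(\omega)\frac{F^2(\omega)}{R_\Delta(\omega_j+\omega)}\Big|\sum_lG(\omega_j+\omega+2Nl)\frac\omega{\omega+2Nl}\Big|^2d\omega.$$

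For $0<\omega_j\le\Omega$, the inner sum is $G(\omega_j+\omega)+O(\sqrt\Delta)$, by (3.4) and the Cauchy–Schwarz inequality. By (3.9), the factor multiplying $J_S$ is uniformly bounded. For $|\omega|\le1$ it is at most $(|G|^2/R)(\omega_j+\omega)+o(1)$. The probability density $J_S$ concentrates at zero, so

$$I(z_j)\le\sigma^{-2}(\omega_j)+o(1)$$

uniformly for these $j$. Now let $\delta\to0$ and $\Omega\to\infty$ sufficiently slowly as $T\to\infty$. Then $S/T\to p$, and lemma 1 gives the lower bound. □

*Proof of lemma 3.* We first show that

$$q_\Delta(\omega+x)+q_\Delta(\omega-x)-2q_\Delta(\omega)\le2q_\Delta(x). \tag{3.10}$$

By periodicity we may take $|\omega|,|x|\le N$. Since $q_\Delta\le q$ and $q(\sqrt s)$ is concave and subadditive,

$$q_\Delta(\omega+x)+q_\Delta(\omega-x)\le2q\big(\sqrt{\omega^2+x^2}\big)\le2q(\omega)+2q(x).$$

This proves (3.10). Integrating it against the Poisson kernel gives $U(\omega+iv)\le q_\Delta(\omega)+\tau v$. By the semigroup property of that kernel,

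$$-\partial_\omega\tilde U=\partial_vU\le\tau\qquad(v>0). \tag{3.11}$$

Fix an integer $n\ge2/\delta$. Put $\lambda=(1+\delta)/2n$ and $v=1/T$, and choose $L\in\Delta\mathbb Z$ with $\lambda\tau<L\le\lambda\tau+\Delta$. By (3.11), the function

$$\theta(\omega)=L\omega+\lambda\tilde U(\omega+iv)$$

is strictly increasing. Its increment over one period is $2\pi L/\Delta$. Let $x_l$ be the $2L/\Delta$ points of a period at which $\theta\in\pi\mathbb Z$. Define

$$E_0(\zeta)=c_0\prod_l\sin\frac{\Delta(\zeta-x_l)}2,\qquad\Gamma(\zeta)=E_0(\zeta)e^{iL\zeta}\mathcal O(\zeta+iv)^{-\lambda},$$

where $c_0>0$ is chosen so that $|E_0(iv)|=1$. The frequencies of $E_0$ lie in $\Delta\mathbb Z\cap[-L,L]$.

The function $E_0(\zeta)e^{iL\zeta}$ is a constant multiple of $\prod_l(1-e^{i\Delta(\zeta-x_l)})$. Hence $\Gamma$ has no zeros in the upper half-plane and has a bounded harmonic argument there. On the real line this argument equals $\theta-\pi\lfloor\theta/\pi\rfloor$ plus a constant. A constant multiple of $\Gamma$ therefore maps the half-plane into itself.

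By the Schwarz–Pick lemma, the increment of $\ln|\Gamma|$ between two points is at most their hyperbolic distance. Thus $|\Gamma(\omega+iv)|\le(2+T^2\omega^2)|\Gamma(iv)|$. The zeros of $E_0$ are real and $U(2iv)\le2\tau/T\le2$, so

$$|E_0(\omega)|\le|E_0(\omega+iv)|\le C(1+T^2\omega^2)e^{-\lambda U(\omega+2iv)}. \tag{3.12}$$

Let $1\le|\omega|\le N$. The interval $|x-\omega|\le|\omega|T^{-1/2}$ has Poisson measure $1-O(T^{-1/2})$ at the point $\omega+2iv$. On this interval $q_\Delta(x)\ge(1-T^{-1/2})^2q(\omega)$, by (3.6). Consequently $U(\omega+2iv)\ge(1-o(1))q(\omega)$, uniformly in this range.

Let $D(\omega)$ be the average of $e^{i\omega t_l}$ over $|t_l|\le4$. Then $D(iv)\ge1$, and $|D(\omega)|\le1/(2|\omega|)$ for $|\omega|\le N$. The polynomial

$$E_1=E_0D^{\lceil\sqrt T\rceil}$$

has exponential type $L_1\le\lambda\tau+o(T)\le T/n$. Hence its maximum modulus on the real line is at least $e^{-L_1v}|E_1(iv)|\ge e^{-1}$. On the other hand, (3.12) gives

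$$|E_1(\omega)|\le o(1)\exp\{-(1-o(1))\lambda q(\omega)\},\qquad1\le|\omega|\le N. \tag{3.13}$$

The maximum is therefore attained at some $\omega_*\in(-1,1)$. Put

$$F(\omega)=|E_1(\omega+\omega_*)/E_1(\omega_*)|^{2n}.$$

This is a trigonometric polynomial of type at most $2nL_1\le\tau+2\delta T$, and $0\le F\le F(0)=1$. Bernstein's inequality for the second derivative of $F^{1/n}$ gives $F^{1/n}\ge1-2L_1^2\omega^2$. Hence

$$F\ge1-2nL_1^2\omega^2\ge1-\delta T^2\omega^2.$$

Finally, let $d=\operatorname{dist}(\omega,2N\mathbb Z)$. For $d\ge2$, (3.13) gives

$$F(\omega)\le\exp\{-(1+\delta-o(1))q(d-1)\}.$$

By (3.6), $q_\Delta(\omega+\omega')\le q(d+\Omega)\le(1+\delta/2)q(d-1)$ once $d\ge d_0(\delta,\Omega)\ge2$. For $d<d_0$ we have $F\le1$ and $q(d+\Omega)\le C$. The second assertion of (3.9) now follows from (3.7). □

*Proof of lemma 4.* The signal part of $\Delta\sum_jk(t-t_j)y(t_j)$ has Fourier transform $K(\omega)\sum_l(GZ)(\omega+2Nl)$. By (3.4), its distance from $u$ in $L_2$ is at most $(\mu+C\sqrt\Delta)\|z\|$. This proves the assertion with $\mathcal H=\{0\}$.

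Assume (iv). On each half-line of $|t|>T+c$, the function $g*z$ is annihilated by $P(d/dt)$. Its samples there lie in a space of dimension at most $2\deg P$ that does not depend on $z$. Consider the finite combinations of these samples that annihilate this space. Applied to $y/\varepsilon$, they give the corresponding combinations of $\xi$ exactly. These form a subspace of $\mathcal H$ whose closure $\mathcal H'$ has codimension at most $2\deg P$.

The orthogonal projection $\Pi\xi_K(t)$ onto $\mathcal H'$ is therefore observable. The estimator

$$u^*(t)=\Delta\sum_jk(t-t_j)y(t_j)-\varepsilon\Pi\xi_K(t) \tag{3.14}$$

has the same bias as before, and its variance is $\varepsilon^2\operatorname{dist}^2(\xi_K(t),\mathcal H')$.

For a unit vector $\eta\in\mathcal H\ominus\mathcal H'$, Plancherel's theorem gives

$$\int(E\xi_K(t)\eta)^2\,dt\le\sup|K|^2R_\Delta\le C.$$

Replacing $\mathcal H'$ by $\mathcal H$ thus changes the normalized risk by $O(1/T)$. □

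*Proof of lemma 5.* Since $R_\Delta\le C$, approximation in $L_2$ allows us to assume that $K$ is smooth. Let its support lie in $[-\Omega,\Omega]$.

We claim that $K\mathcal Oe^{-i\tau\omega}$ has a derivative that is bounded in $L_2$, uniformly in small $\Delta$. Split $q_\Delta=q^0+q^1$, where $q^0$ is $q_\Delta$ times a fixed smooth even compactly supported function equal to one on $[-2\Omega,2\Omega]$. By (3.6), the derivatives of $q^0$ and of its conjugate are bounded in $L_2$. For $|\omega|\le\Omega$, the contribution of $q^1$ to $(\arg\mathcal O)'$ is

$$\frac1\pi\int\frac{q^1(x)}{(x-\omega)^2}\,dx=\frac1\pi\int q^1(x)\big(x^{-2}+O(x^{-4})\big)\,dx=\tau+O(1).$$

Here we used that $q^1$ is even and at most $Cx^2$. The claim follows.

Let $\beta$ be the inverse Fourier transform of $K\mathcal O$. The function $(x-\tau)\beta(x)$ is band-limited to $[-\Omega,\Omega]$ and is bounded in $L_2$ by the claim. Parseval's identity for its samples gives

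$$\Delta\sum_j(t-t_j-\tau)^2|\beta(t-t_j)|^2\le C. \tag{3.15}$$

In the spectral representation, $\xi(t_j)$ corresponds to $e^{-i\omega t_j}$ and $\xi_K(t)$ corresponds to $Ke^{-i\omega t}$. By (3.7) we may replace the weight $R_\Delta$ by $|\mathcal O|^2$, at the cost of a constant factor.

Multiplication by $\mathcal O$ maps the closed span of $\{e^{-i\omega t_j}:t_j<s\}$ onto itself. Moreover, on $(-N,N)$,

$$K\mathcal Oe^{-i\omega t}=\Delta\sum_j\beta(t-t_j)e^{-i\omega t_j}.$$

For $t-s<\tau$, the squared distance is therefore at most

$$C\Delta\sum_{t_j\ge s}|\beta(t-t_j)|^2\le C(\tau-(t-s))^{-2},$$

by (3.15). Time reversal preserves the law of $\xi$, which gives the last assertion. □

*Proof of theorem 3.* Now put

$$q_*(x)=\tfrac12\operatorname{dist}(x,2\mathbb Z)^\gamma,\qquad q_\Delta(\omega)=N^\gamma q_*(\omega/N),\qquad\tau_*=\frac1\pi\int\frac{q_*(x)}{x^2}\,dx,$$

and define $U$ and $\mathcal O$ from this $q_\Delta$. By (3.5), the bounds (3.7) still hold, and $\tau_\Delta\sim\tau_*N^{\gamma-1}$.

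Let $A(\varrho)$ be the mean of the Poisson integral of $q_*$ over the upper half of the circle $|\zeta|=\varrho$. Expanding the Poisson kernel in powers of $x/\varrho$ or $\varrho/x$ gives

$$A(\varrho)=\frac1{\pi^2}\int\frac{q_*(x)}x\ln\Big|\frac{x+\varrho}{x-\varrho}\Big|\,dx.$$

Therefore

$$A(\varrho)-\frac2\pi\varrho\tau_*=\frac2{\pi^2}\int_0^\infty\frac{q_*(\varrho x)}{x^2}\chi(x)\,dx,\qquad\chi(x)=x\ln\Big|\frac{x+1}{x-1}\Big|-2. \tag{3.16}$$

The function $\chi$ changes sign once, from negative to positive, at some $x_0<1$. Its primitive $\frac12(x^2-1)\ln|(x+1)/(x-1)|-x$ vanishes at $0$ and at $\infty$, so $\int_0^\infty\chi=0$.

For $\varrho<1$, the expression (3.16) is at least $\pi^{-2}\varrho^\gamma\int_0^{1/\varrho}x^{\gamma-2}\chi\,dx$. As $\varrho\to0$, this last integral tends to

$$\int_0^\infty(x^{\gamma-2}-x_0^{\gamma-2})\chi(x)\,dx\in(0,\infty].$$

We can thus fix $\varrho>0$ and $\kappa>1$ with

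$$A(\varrho)>2\kappa\varrho\tau_*/\pi. \tag{3.17}$$

In the spectral representation, the unit vectors orthogonal to $\mathcal H$ have the form $F/R_\Delta$. Here $F$ is a trigonometric polynomial of type at most $L=T+c$, with $\int_{-N}^N|F|^2/R_\Delta=2\pi$. Hence, for $K$ supported in $[-\Omega,\Omega]$,

$$\operatorname{dist}(\xi_K(t),\mathcal H)\le C\sup_F\max_{|\omega|\le\Omega}|F(\omega)|. \tag{3.18}$$

The function $Fe^{iL\zeta}/\mathcal O$ is bounded and analytic in the upper half-plane. Its squared modulus is at most the Poisson integral of its squared boundary modulus. The periodized Poisson kernel at height $v$ is at most $C(1+1/v)$. Arguing in the same way in the lower half-plane, we obtain

$$\ln|F(x+iv)|\le L|v|-U(x+i|v|)+\tfrac12\ln(1+1/|v|)+C.$$

Average this inequality over the circle of radius $\varrho N$ centred at $\omega\in[-\Omega,\Omega]$. Since $\ln|F|$ is subharmonic, $q_*$ is uniformly continuous and $T\le\kappa\tau_\Delta$,

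$$\ln|F(\omega)|\le N^\gamma\{2\kappa\varrho\tau_*/\pi-A(\varrho)+o(1)\}.$$

By (3.17), the right-hand side of (3.18) tends to zero. Lemma 4 gives $\limsup\rho(T,\Delta)\le P_0\mu^2$ for every $\mu>0$. At $T=\kappa\tau_\Delta$, formula (2.3) would instead give the positive limit $\Psi(1-1/\kappa)$. □

## 4. Discussion

Under (i), theorem 1 settles the continuous problem. Condition (2.2) is the weakest replacement for the boundedness of $|G|^2/R$, and no intermediate limit of the risk is possible.

Intermediate limits do appear for sampled data. Under (i)–(iv) they are attained by the linear estimator (3.14). It is Ermakov's filter, tuned to the noise power $p\varepsilon^2$, from which a prediction of the filtered noise is subtracted. The two ends of the interval act independently because of inequality (3.10). For the spectra $\exp(-|\omega|^\gamma)$ with $\gamma>2$, theorem 3 shows that they achieve more together than separately.

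The gain requires exact knowledge of the noise correlation and of the region free of signal, and we make no claim of robustness. When $p\to0$ we prove that the risk vanishes but give no rate. We have not found the exact sampled risk for $\gamma>2$, nor for kernels that violate (iv). For such kernels theorem 2 gives the lower bound $\Psi(p)$, and it gives the exact limit when $\tau_\Delta=o(T)$.
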